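# GLOBAL BEHAVIOR OF THE EXTENDED NEWTON METHOD ON RANDOM NONMONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the Newton method for PC¹ equations, started at $-q$, on the linear complementarity problem with matrix $M=I-\sigma G$, where $G$ has independent $N(0,1/n)$ entries and $q$ is an independent standard Gaussian vector. For fixed $\sigma>0$ the following hold with probability tending to one as $n\to\infty$. If $\sigma<\sqrt2$, the solution is unique, and the method with a backtracking line search finds it exactly within $\log_{3/2}\log n+O(1)$ iterations, although $M$ is not a P-matrix when $\sigma>1$. Without a line search, the number of iterations equals $\log_{3/2}\log n+O(1)$ if $\sigma\le1.08$ and exceeds $n^{1/3}$ if $1.4\le\sigma<\sqrt2$. If $\sigma>\sqrt2$, the equation has no zero of norm below $n^{1/2-\delta}\|q\|$, for any fixed $\delta>0$.

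## 1. Introduction

The linear complementarity problem (LCP) with data $M\in R^{n\times n}$ and $q\in R^n$ asks for an $x\ge0$ such that $Mx+q\ge0$ and $x^T(Mx+q)=0$. Let $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$, coordinatewise. The solutions of the LCP are the vectors $x=y^+$, where $y$ is a zero of

$$F(y)=My^++y^-+q .$$

For $S\subset\{1,\dots,n\}$ let $D_S$ be the diagonal matrix with ones in the positions $S$ and zeros elsewhere. Put $J_S=MD_S+I-D_S$ and $S(y)=\{i:y_i>0\}$. Then $F(y)=J_{S(y)}y+q$, so $F$ is a PC¹ mapping with $2^n$ pieces. The extended Newton method of Kojima and Shindo [10] takes the following form.

**Algorithm EN.**
Step 0. Set $y^0\leftarrow-q$ and $k\leftarrow0$.
Step 1. If $F(y^k)=0$, stop. Otherwise solve $J_{S(y^k)}z^k=-q$.
Step 2. Set $y^{k+1}\leftarrow z^k$, $k\leftarrow k+1$, and go to Step 1.

The starting point uses no information on $M$. We also consider the usual damped version (cf. Pang [14]).

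**Algorithm DN.** Replace the update in Step 2 by $y^{k+1}\leftarrow(1-t_k)y^k+t_kz^k$, where $t_k$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$\|F(y^{k+1})\|\le(1-t_k/2)\|F(y^k)\|.\tag{1.1}$$

The local theory of [10], and its semismooth extension by Qi and Sun [15], shows that one iteration suffices from an orthant containing a regular zero. It does not say how such an orthant is reached. The known global results need structure. Algorithm EN converges for M-matrices (Hintermüller, Ito and Kunisch [6]), but it can cycle for P-matrices (Ben Gharbia and Gilbert [3]). Interior point methods need $O(\sqrt n)$ linear systems per digit for positive semidefinite matrices [9], and about $n^{1/3}$ for symmetric M-matrices (Vladu [20]). In experiments, by contrast, Newton methods of this type often stop after a handful of iterations [7, 11].

Kojima and Shindo motivated their method by the expense of piecewise linear subproblems in comparison with linear ones, and they pointed to Murty's exponential example [13]. Their local theorem also has an unusual feature: it does not require $F$ to be one-to-one. These points raise two questions. How many linear systems does a typical piecewise linear system cost? Can the method find a zero from far away when $F$ is not one-to-one?

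We answer both questions for a Gaussian model. In this model an LCP costs about $\log\log n$ linear systems, up to a threshold that lies well outside the class of P-matrices.

Average-case analyses of pivoting methods go back to Smale [17], Adler and Megiddo [1] and Todd [18]. For Lemke's method on a completely random matrix, Megiddo [12] obtained an exponential lower bound. Our Lemma 1 uses the sign invariance on which [1] and [18] rest.

The threshold $\sqrt2$ was predicted by methods of statistical physics for related models of ecosystems (Bunin [4a]) and of neural networks (Kadmon and Sompolinsky [8]). For the ecological model, in which $q$ is constant, Clenet, Massol and Najim [5] proved existence and uniqueness in the positive definite range $\sigma<1/\sqrt2$. Our Lemma 2 is the conditioning argument of Bolthausen [4] and of Bayati and Montanari [2]. Convergence orders between 1 and 2 are familiar for semismooth Newton methods in function spaces (Ulbrich [19]). The new point here is that the exact Newton iterates can be followed from the starting point to finite termination, without monotonicity.

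Section 2 describes the model. In Section 3 we show that the iterates lie, up to a negligible error, in a Gaussian subspace of small dimension. Section 4 treats Algorithm DN for all $\sigma<\sqrt2$ (Theorem 1). Section 5 gives the iteration count of Algorithm EN for $\sigma\le1.08$ (Theorem 2) and its failure for $1.4\le\sigma<\sqrt2$ (Theorem 3). Section 6 deals with $\sigma>\sqrt2$ (Theorem 4).

## 2. Random PC¹ Mappings

**Definition.** Fix $\sigma>0$. Let $G$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries, and let $q\sim N(0,I)$ be independent of $G$. Put $M=I-\sigma G$, $b=-q$ and $r=\sigma^2/2$. Then

$$F(y)=y-\sigma Gy^+-b,\qquad J_S=I-\sigma GD_S .$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Throughout, $n$ is large. The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $\sigma$ and may change from line to line. We write

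$$D(y)=D_{S(y)},\quad \langle v,v'\rangle=v^Tv'/n,\quad |v|_n=\|v\|/\sqrt n,\quad L_n=\log_{3/2}\log n .$$

**Remark.** The extreme eigenvalues of $(G+G^T)/2$ tend to $\pm\sqrt2$. Hence the LCP is w.h.p. nonmonotone for $\sigma>1/\sqrt2$. The largest real eigenvalue of $G$ tends to 1 in probability (Rider and Sinclair [16]). For $\sigma>1$, therefore, $M$ has w.h.p. a negative real eigenvalue. It is then not a P-matrix, and $F$ is not one-to-one. These facts are not used in the proofs.

Almost surely every $J_S$ is nonsingular. Put $z_S=J_S^{-1}b$. Given $G$, this is a nondegenerate Gaussian vector, so almost surely it has no zero coordinate. We call $S$ *almost consistent* if $(z_S)_i\ge-n^{-9}$ for $i\in S$ and $(z_S)_i\le n^{-9}$ for $i\notin S$.

**Lemma 1.**
(A) For $0<R\le\infty$, the expected number of zeros of $F$ with norm at most $R$ is $2^{-n}\sum_S\Pr(\|z_S\|\le R)$. In particular, the expected number of zeros is 1.
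(B) W.h.p., $F(z_S)=0$ for every almost consistent $S$.

*Proof:* Let $\Sigma$ be a diagonal matrix of signs. The substitution $(G,b)\to(\Sigma G\Sigma,\Sigma b)$ preserves the distribution of $(G,b)$ and the value of $\|G\|$, and it maps $z_S$ to $\Sigma z_S$. Hence the signs of the coordinates of $z_S$ are uniformly distributed, independently of their absolute values and of $\|G\|$. The zeros of $F$ are the $z_S$ with $S(z_S)=S$. This gives (A).

Let $m_S$ be the number of coordinates of $z_S$ with absolute value at most $n^{-9}$. If $S$ is almost consistent and $m_S=0$, then $F(z_S)=0$.

W.h.p. $\|G\|\le3$. Given such a $G$, the covariance matrix of $z_S$ is at least $(1+3\sigma)^{-2}I$. So any $j$ prescribed coordinates are all at most $n^{-9}$ in absolute value with probability at most $(Cn^{-9})^j$. The probability that $\|G\|\le3$ and that some almost consistent $S$ has $m_S\ge1$ is therefore at most

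$$\sum_S\mathbb E\big[2^{m_S-n};\,m_S\ge1,\ \|G\|\le3\big]\le\sum_{j\ge1}\binom nj2^j(Cn^{-9})^j ,$$

which tends to zero. (Q.E.D.)

## 3. Representation of the Iterates

In Sections 3 to 5 we assume $\sigma<\sqrt2$, so that $r<1$.

**Lemma 2.** Let $x_1,\dots,x_{d-1}\in R^n$, with $d\le n$, where each $x_j$ is a measurable function of $b,Gx_1,\dots,Gx_{j-1}$. Then there are orthonormal vectors $u_1,\dots,u_{d-1}$ whose span $X$ contains every $x_j$, and such that the $n\times d$ matrix

$$\Xi=[\,b,\ \sqrt n\,Gu_1,\ \dots,\ \sqrt n\,Gu_{d-1}]$$

has independent $N(0,1)$ entries.

*Proof:* Apply the Gram–Schmidt process. When $x_j$ lies in the span of $u_1,\dots,u_{j-1}$, choose $u_j$ by a fixed rule. Then $u_j$ is a function of $b,Gu_1,\dots,Gu_{j-1}$. Conditionally on these vectors, the restriction of $G$ to the orthogonal complement of $u_1,\dots,u_{j-1}$ still has independent Gaussian entries, by induction and rotation invariance. Thus $\sqrt n\,Gu_j$ is conditionally $N(0,I)$. (Q.E.D.)

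We call $\Xi$ a *frame*. Its range $W$ carries the inner product $(\Xi a,\Xi a')_*=a^Ta'$, with norm $\|\cdot\|_*$. By construction,

$$(b,b)_*=1,\qquad(b,Gx)_*=0,\qquad(Gx,Gx')_*=\langle x,x'\rangle\qquad(x,x'\in X).\tag{3.1}$$

With $v=\Xi a$ we associate the Gaussian variable $\tilde v=a^T\xi$, where $\xi\sim N(0,I_d)$. Expectations involving such variables are taken over $\xi$ only.

**Lemma 3.** Let $d\le n^{3/4}$ and $\varepsilon=C_1(d\log n/n)^{1/2}$, where $C_1\ge1$ is a suitable absolute constant. With probability at least $1-n^{-4}$, the following hold for all $v,v'\in W$ and all nonzero $y,y'\in W$.

(A) $\big|\langle D(y)v,D(y')v'\rangle-\mathbb E[1_{\tilde y>0}1_{\tilde y'>0}\tilde v\tilde v']\big|\le\varepsilon\|v\|_*\|v'\|_*$. The same is true if one or both of $D(y)$, $D(y')$ are omitted together with the corresponding indicators.

(B) $|v_i|\le\varepsilon\sqrt n\,\|v\|_*$ for every $i$.

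*Proof:* By the tail bound for $\chi^2$ variables, all rows of $\Xi$ have norm at most $\varepsilon\sqrt n\le\sqrt n$, except with probability $n^{-5}$. This gives (B).

For (A) we may take unit coefficient vectors. Choose an $n^{-3}$-net of the unit sphere of $R^d$ with at most $(3n^3)^d$ points. For net points $a_1,\dots,a_4$ consider the functions

$$1_{a_1^T\xi>0}1_{a_2^T\xi>0}(a_3^T\xi)(a_4^T\xi),\qquad 1_{|a_1^T\xi|\le n^{-2}}\,|a_3^T\xi|\,|a_4^T\xi| ,$$

and also the first one with indicators omitted. Their subexponential norms are bounded by an absolute constant. By Bernstein's inequality and a union bound, all their averages over the rows of $\Xi$ are within $\varepsilon/10$ of their expectations, except with probability $n^{-5}$.

Now replace arbitrary unit vectors by nearest net points. Each product of two linear forms changes by at most $2n^{-2}$ on each row. An indicator changes only on rows where the linear form of its net point is at most $n^{-2}$ in absolute value. The contribution of these rows is bounded by the average of a function of the second type, whose expectation is $O(1/n)$. The expectation in (A) also changes by $O(1/n)$. (Q.E.D.)

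Fix $\kappa=(1+\sqrt r)/2<1$. The symmetry $\xi\to-\xi$ gives $\mathbb E[1_{\tilde y>0}\tilde v^2]=\|v\|_*^2/2$, whatever the correlation of $\tilde y$ and $\tilde v$. Hence (3.1) and Lemma 3 imply

$$|v|_n^2=(1+O(\varepsilon))\|v\|_*^2,\tag{3.2}$$

$$\|\sigma GD(y)v\|_*^2=(r+O(\varepsilon))\|v\|_*^2\le\kappa^2\|v\|_*^2\quad\text{if }D(y)v\in X .\tag{3.3}$$

Thus $\sigma GD(y)$ contracts these vectors, even when its operator norm exceeds 1. This is the source of the threshold $\sqrt2$.

The solution of a Newton equation is not obtained from a few products with $G$, so Lemma 2 does not apply to it directly. The next lemma overcomes this difficulty.

**Lemma 4.** Let $1\le K\le n^{1/3}$, and fix $t_0,\dots,t_{K-1}\in(0,1]$. Define

$$y^0=b,\qquad z^k=z_{S(y^k)},\qquad y^{k+1}=(1-t_k)y^k+t_kz^k,\qquad D_k=D(y^k).$$

With probability at least $1-Cn^{-2}$, there are a frame with $d\le CK^2\log n$ that satisfies the conclusions of Lemma 3, and vectors $\hat y^k,\hat z^k,e^k\in W$ $(0\le k\le K)$, with the following properties.

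(A) $S(\hat y^k)=S(y^k)$. The vectors $\hat y^k$, $\hat z^k$, $F(\hat y^k)$ are within Euclidean distance $n^{-49}$ of $y^k$, $z^k$, $F(y^k)$, respectively.

(B) $\hat y^0=b$ and $\hat y^{k+1}=(1-t_k)\hat y^k+t_k\hat z^k$. The vectors $D_k\hat y^k$ and $D_k\hat z^k$ belong to $X$.

(C) $\hat z^k=b+\sigma GD_k\hat z^k-e^k$, with $\|e^k\|_*\le n^{-50}$.

(D) $(b,\hat y^k)_*=(b,\hat z^k)_*=1$, and $\|\hat y^k\|_*,\|\hat z^k\|_*\le1/(1-\kappa)$.

*Proof:* Put $\eta=\min\{(2n+1)^{-K-4},n^{-50}\}$. Choose $\ell=O(K\log n)$ with $n^2\kappa^\ell\le\eta$. Define $\hat y^k$ by the recursion in (B), where

$$T_k=\sigma GD(\hat y^k),\qquad R_k=\sum_{j<\ell}T_k^j,\qquad\hat z^k=R_kb,\qquad e^k=T_k^\ell b .$$

(i) We first estimate the matrices $T_k^j$. Let $\mathbf e_i$ be the $i$-th unit vector. For fixed $i$, apply Lemma 2 to the vectors

$$D(\hat y^k)\hat y^k,\qquad D(\hat y^k)T_k^jb,\qquad D(\hat y^k)T_k^j\mathbf e_i\qquad(0\le k\le K,\ 0\le j<\ell),$$

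ordered by $k$ and then by $j$. This gives one frame for each $i$, with $d=O(K\ell)$. With probability at least $1-n^{-3}$, all $n$ frames satisfy Lemma 3. We work on this event.

By (3.1) and induction, $(b,\hat y^k)_*=(b,\hat z^k)_*=1$. In particular $\hat y^k\ne0$. By (3.1) and (3.3), in the $i$-th frame,

$$\|T_k^jb\|_*\le\kappa^j,\qquad\|T_k^j\mathbf e_i\|_*\le\sigma\kappa^{j-1}/\sqrt n\qquad(1\le j\le\ell).$$

The first bound proves (D) and the bound on $e^k$. By (3.2) and Lemma 3(B), the second bound gives

$$\|T_k^j\|\le C\sqrt n\,\kappa^j,\qquad|(T_k^j)_{ii}|\le\sigma\varepsilon\kappa^{j-1}\qquad(1\le j\le\ell).$$

Hence all diagonal entries of $R_k$ are at least $1/2$. Moreover $\|T_k^\ell\|\le1/2$, so $(I-T_k)^{-1}=R_k(I-T_k^\ell)^{-1}$ has norm at most $C\sqrt n$. Since $(I-T_k)\hat z^k=b-e^k$, we obtain

$$\|\hat z^k-(I-T_k)^{-1}b\|\le Cn\kappa^\ell<\eta .\tag{3.4}$$

(ii) Next we show that no coordinate of $\hat y^k$ is very small. We have $\hat y^k=R^{(k)}b$, where $R^{(k)}$ is a convex combination of $I,R_0,\dots,R_{k-1}$. This matrix is determined by $G$ and $S(\hat y^0),\dots,S(\hat y^{k-1})$. On the event of (i), its diagonal entries are at least $1/2$.

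Fix $G$ and all coordinates of $b$ except $b_i$. By induction on $k$, the $b_i$-axis splits into at most $(2n+1)^k$ intervals, possibly single points, on each of which $R^{(k)}$ is constant. Indeed, $\hat y^k$ is affine on each such interval, and the signs of its $n$ coordinates split that interval into at most $2n+1$ parts.

On one interval, the conditions $R^{(k)}_{ii}\ge1/2$ and $|\hat y^k_i|\le\eta$ define a set of length at most $4\eta$. So these two conditions hold together with probability at most $4\eta(2n+1)^k$. Summing over $i$ and $k$, we may assume that $|\hat y_i^k|>\eta$ for all $i$ and $k$, at a cost of $Cn^{-2}$ in probability.

(iii) Suppose that $\|\hat y^k-y^k\|<\eta$, as is true for $k=0$. By (ii), $S(\hat y^k)=S(y^k)$. Then (3.4) gives $\|\hat z^k-z^k\|<\eta$, and hence $\|\hat y^{k+1}-y^{k+1}\|<\eta$. Finally,

$$F(\hat y^k)-F(y^k)=(I-T_k)(\hat y^k-y^k)$$

has norm at most $C\sqrt n\,\eta$. This proves (A). Properties (B) and (C) now hold by construction, for instance in the frame with $i=1$. (Q.E.D.)

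Put $f_k=|F(y^k)|_n$ and $\tau=n^{-40}$. Let $\theta_{k+1}\in[0,\pi]$ be the angle between $\hat y^k$ and $\hat y^{k+1}$ with respect to $(\cdot,\cdot)_*$.

**Lemma 5.** On the event of Lemma 4 the following hold, with constants independent of $K$ and of the $t_k$.

(A) $f_0^2=r+O(\varepsilon)$ and $|z^k-y^k|_n\le Cf_k+\tau$. Both $\|\hat z^k\|_*^2$ and $|z^k|_n^2$ equal $1/(1-r)+O(\varepsilon)$.

(B) $f_{k+1}\le(1-t_k)f_k+Ct_kf_k(t_kf_k+\varepsilon)^{1/2}+\tau$.

(C) If $t_k=1$, then

$$f_{k+1}^2=\frac{\sigma^2(\theta_{k+1}-\sin\theta_{k+1}\cos\theta_{k+1})}{\pi(1-r)}+O(\varepsilon),\qquad f_{k+1}^2\ge cf_k^3-C\varepsilon .$$

*Proof:* Since $F(b)=-\sigma GD_0b$, the value of $f_0$ follows from (3.2) and (3.3). Lemma 4(C), (3.1) and (3.3) give $\|\hat z^k\|_*^2=1+r\|\hat z^k\|_*^2+O(\varepsilon)$.

Put $s=\hat z^k-\hat y^k$. Then $s-\sigma GD_ks=-F(\hat y^k)-e^k$ and $D_ks\in X$. By (3.2) and (3.3),

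$$cf_k-Cn^{-49}\le\|s\|_*\le Cf_k+Cn^{-49}.\tag{3.5}$$

This proves (A), and it also shows that $f_k\le C$.

Write $t=t_k$, $\theta=\theta_{k+1}$ and $\omega=(D_{k+1}-D_k)\hat y^{k+1}$. Then $\omega\in X$ and

$$F(\hat y^{k+1})=(1-t)F(\hat y^k)-te^k-\sigma G\omega,\qquad|G\omega|_n=(1+O(\varepsilon))|\omega|_n .\tag{3.6}$$

The vector $\omega$ is supported on the coordinates that change sign, and there $|\omega_i|\le t|s_i|$. The indicator matrix of these coordinates is $D_k+D_{k+1}-2D_kD_{k+1}$, so Lemma 3(A) applies to sums over them.

The corresponding Gaussian event is a double wedge of angle $\theta$ in the plane of $\hat y^k$ and $\hat y^{k+1}$. It has probability $\theta/\pi$, and the squared radius in this plane has mean 2. Since $s$ lies in the plane,

$$|\omega|_n^2\le t^2\|s\|_*^2(2\theta/\pi+4\varepsilon).$$

Also $\theta\le\pi t\|s\|_*$, because $\|\hat y^k\|_*\ge1$. Together with (3.5) and (3.6), this proves (B).

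For $t=1$, polar coordinates give

$$|\omega|_n^2=\|\hat z^k\|_*^2\,\frac2\pi\int_0^\theta\sin^2u\,du+O(\varepsilon),$$

and the first formula in (C) follows. The map $u\mapsto u/(b,u)_*$ is Lipschitz on the unit vectors with $(b,u)_*\ge1-\kappa$. So Lemma 4(D) gives $\|s\|_*\le C\theta$. Since $\theta-\sin\theta\cos\theta\ge c\theta^3$ on $[0,\pi]$, the second formula follows from (3.5). (Q.E.D.)

## 4. The Damped Newton Method

In this section $K=\lceil3\log\log n\rceil$. Then $n^{-1/2}\le\varepsilon\le n^{-1/3}$ and $K-L_n\to\infty$.

**Lemma 6.** There is a constant $f_*>0$ with the following property. Assume the events of Lemma 1(B) and Lemma 4. Suppose that $f_j\le f_*$ for some $j=O(1)$, and that $t_k=1$ for $k\ge j$. Then $f_{k+1}\le f_k/2$ for $k\ge j$, and $F(y^k)=0$ for some $k\le L_n+O(1)$.

*Proof:* If $f_k<n^{-10}$, Lemma 5(A) shows that every coordinate of $z^k-y^k$ is at most $n^{-9}$ in absolute value. Then $S(y^k)$ is almost consistent, and $F(y^{k+1})=F(z^k)=0$.

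If $f_k\ge n^{-10}$, Lemma 5(B) gives

$$f_{k+1}\le C_2f_k\max\{f_k,\varepsilon\}^{1/2}$$

for a constant $C_2$. Put $g_k=C_2^2f_k$ and $f_*=1/(4C_2^2)$. Then $g_j\le1/4$ and

$$g_{k+1}\le g_k\max\{g_k^{1/2},n^{-1/7}\}\le g_k/2 .$$

Hence $g_k$ falls below $n^{-2/7}$ within $L_n+O(1)$ steps. After a bounded number of further steps, $f_k<n^{-10}$. (Q.E.D.)

**Theorem 1.** Let $0<\sigma<\sqrt2$. W.h.p., $F$ has exactly one zero $y^*$, and Algorithm DN stops at $y^*$ after at most $L_n+O(1)$ iterations. Moreover, $\|y^*\|^2/n$ tends to $1/(1-\sigma^2/2)$ in probability.

*Proof:* Let $C$ be the constant in Lemma 5(B). Choose a power $t_*$ of $1/2$ with $C(2t_*)^{1/2}\le1/4$, and put $\mathcal T=\{1,\frac12,\dots,t_*\}$. The set $\mathcal T^K$ has $(\log n)^{O(1)}$ elements. So w.h.p. the event of Lemma 4 holds simultaneously for all step sequences in $\mathcal T^K$, and the event of Lemma 1(B) holds as well.

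We have $f_0\le1$. Suppose that $t_0,\dots,t_{k-1}\in\mathcal T$ and $f_*<f_k\le1$. By Lemma 5(B), the trial step $t_*$ gives a residual of at most

$$(1-3t_*/4)f_k+\tau\le(1-t_*/2)f_k .$$

Thus the line search returns some $t_k\in\mathcal T$, and $f_{k+1}\le(1-t_*/2)f_k$. It follows that $f_j\le f_*$ for some $j=O(1)$.

Apply Lemma 6 to the sequence $t_0,\dots,t_{j-1},1,1,\dots$. Its unit steps satisfy (1.1), so Algorithm DN follows this sequence and stops within $L_n+O(1)$ iterations. The last iterate is one of the $z^k$, and its norm is given by Lemma 5(A).

Let $N$ be the number of zeros. We have shown that $\Pr(N\ge1)\to1$. By Lemma 1(A),

$$\Pr(N\ge1)+\Pr(N\ge2)\le\mathbb EN=1 .$$

Hence $\Pr(N\ge2)\to0$. (Q.E.D.)

## 5. The Newton Method without Damping

We now take $t_k=1$ for all $k$. Let $\rho_{kl}$ be the cosine of the angle between $\hat y^k$ and $\hat y^l$. In particular $\rho_{k-1,k}=\cos\theta_k$.

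**Lemma 7.** On the event of Lemma 4, $\rho_{0l}=\sqrt{1-r}+O(\varepsilon)$ for $l\ge1$. If $1\le k<l\le K$ and $\rho=\rho_{k-1,l-1}\in(-1,1)$, then

$$\rho_{kl}=1-r+2r\,(P\rho_{kl}+\alpha\rho_{k-1,l}+\beta\rho_{l-1,l})+O(\varepsilon),\tag{5.1}$$

where

$$P=\frac14+\frac{\arcsin\rho}{2\pi},\qquad\alpha=\frac{\rho_{k,l-1}-\rho\,\rho_{k-1,k}}{2\pi\sqrt{1-\rho^2}},\qquad\beta=\frac{\rho_{k-1,k}-\rho\,\rho_{k,l-1}}{2\pi\sqrt{1-\rho^2}} .$$

For $l=k+1$ we have $\alpha=\sqrt{1-\rho^2}/(2\pi)$ and $\beta=0$.

*Proof:* For $k\ge1$ we have $\hat y^k=\hat z^{k-1}$, so $\|\hat y^k\|_*^2=1/(1-r)+O(\varepsilon)$. Lemma 4(D) then gives the value of $\rho_{0l}$. By Lemma 4(C) and (3.1),

$$(\hat y^k,\hat y^l)_*=1+\sigma^2\langle D_{k-1}\hat y^k,D_{l-1}\hat y^l\rangle+O(n^{-50}).$$

Let $Y_j$ be the Gaussian variable associated with $\hat y^j/\|\hat y^j\|_*$. Lemma 3(A) yields

$$\rho_{kl}=1-r+2r\,\mathbb E[1_{Y_{k-1}>0}1_{Y_{l-1}>0}Y_kY_l]+O(\varepsilon).$$

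Gaussian integration by parts, applied to the factor $Y_l$, expresses this expectation as a combination of $\rho_{kl}$, $\rho_{k-1,l}$ and $\rho_{l-1,l}$. The first coefficient is $\Pr(Y_{k-1}>0,Y_{l-1}>0)=P$. The second is

$$(2\pi)^{-1/2}\,\mathbb E[1_{Y_{l-1}>0}Y_k\mid Y_{k-1}=0]=\alpha .$$

In the same way, the third is $\beta$. (Q.E.D.)

**Theorem 2.** Let $0<\sigma\le1.08$. There is a constant $C$ such that w.h.p. Algorithm EN stops at the unique zero of $F$ after at least $L_n-C$ and at most $L_n+C$ iterations. Moreover, w.h.p.

$$cf_k^{3/2}\le f_{k+1}\le Cf_k^{3/2}\qquad\text{whenever }f_k\ge n^{-1/20}.\tag{5.2}$$

*Proof:* Take $K=\lceil3\log\log n\rceil$, and assume the events of Lemma 1(B) and Lemma 4.

(i) We first prove the upper bound. Put $\lambda=r/(1-r)$, so that $\lambda<1.4$. Suppose that $\theta=\theta_k\in(0,\pi/2]$, and write $\theta'=\theta_{k+1}$. In (5.1) with $l=k+1$ we have $P=(\pi-\theta)/(2\pi)$ and $\alpha=\sin\theta/(2\pi)$. The Cauchy–Schwarz inequality gives

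$$\rho_{k-1,k+1}\ge\cos\theta\cos\theta'-\sin\theta\sin\theta' .$$

Substituting this into (5.1), we obtain $\Psi(\theta,\theta')\le C\varepsilon$, where

$$\Psi(\theta,\theta')=1-\cos\theta'-\frac\lambda\pi\big\{(\theta-\sin\theta\cos\theta)\cos\theta'+\sin^2\theta\sin\theta'\big\}.$$

We claim that $\Psi(\theta,\theta')>0$ for $0<\theta\le\pi/2$ and $\theta\le\theta'\le\pi$. This is clear for $\theta'=\pi$. For $\theta'<\pi$, the quotient

$$\frac{\Psi(\theta,\theta')}{\sin\theta'}=\tan\frac{\theta'}2-\frac\lambda\pi\big\{(\theta-\sin\theta\cos\theta)\cot\theta'+\sin^2\theta\big\}$$

increases with $\theta'$. So it suffices to consider $\theta'=\theta$. We have

$$(\theta-\sin\theta\cos\theta)\cos\theta\le2\int_0^\theta\sin^2u\cos u\,du=\tfrac23\sin^3\theta ,$$

$$\tan\frac\theta2=\frac{\sin^2\theta}{\sin\theta\,(1+\cos\theta)}\ge\frac4{3\sqrt3}\sin^2\theta .$$

Since $4/(3\sqrt3)>0.76>5\lambda/(3\pi)$, the claim follows.

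By Lemma 5(C), we can choose a constant $\theta_*>0$ such that $\theta_k\le\theta_*$ implies $f_k\le f_*$. By the claim and compactness, there is a $\gamma>0$ such that $\Psi(\theta,\theta')\ge\gamma$ whenever $\theta_*\le\theta\le\pi/2$ and $\theta-\gamma\le\theta'\le\pi$. Hence $\theta_{k+1}<\theta_k-\gamma$ as long as $\theta_*\le\theta_k\le\pi/2$.

Lemma 7 gives $\theta_1<\pi/2$. Thus $f_j\le f_*$ for some $j=O(1)$, and Lemma 6 gives the upper bound. The zero is unique by Theorem 1.

(ii) Since $\varepsilon\le n^{-1/3}$, parts (B) and (C) of Lemma 5 imply (5.2). We may assume $c\le1$ there. Then

$$f_k\ge(c^2f_0)^{(3/2)^k}$$

as long as all earlier residuals are at least $n^{-1/20}$. Since $f_0^2=r+O(\varepsilon)$, it follows that $f_k>0$ for $k\le L_n-C$. (Q.E.D.)

The next theorem shows that the line search cannot be omitted from Theorem 1.

**Theorem 3.** Let $1.4\le\sigma<\sqrt2$. W.h.p., the iterates of Algorithm EN satisfy $\|F(y^k)\|\ge5\|q\|$ for all $1\le k\le n^{1/3}$.

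*Proof:* Apply Lemma 4 with $K=\lfloor n^{1/3}\rfloor$. Then $\varepsilon\to0$, and $1-r\le0.02$. We prove by induction on $l$ that

$$\mu_l=\max_{k<l}|\rho_{kl}|\le1/4 .$$

Lemma 7 gives $|\rho_{0l}|\le0.15$, which settles $l=1$.

Let $l\ge2$ and $1\le k<l$. The coefficients in (5.1) involve only indices smaller than $l$. By the induction hypothesis, $0\le P\le0.2903$. If $k\le l-2$, then

$$|\alpha|+|\beta|\le\frac{2(1/4+1/16)}{2\pi\sqrt{15/16}}<0.103 .$$

If $k=l-1$, then $|\alpha|+|\beta|\le1/(2\pi)<0.1592$. In both cases $P+|\alpha|+|\beta|\le0.45$. Therefore

$$\mu_l\le\max\{0.15,\ 0.02+0.9\mu_l+C\varepsilon\},$$

and so $\mu_l\le0.2+C\varepsilon\le1/4$.

It follows that $\theta_k\ge\arccos(1/4)$, and hence $\theta_k-\sin\theta_k\cos\theta_k>1.07$. Since $\sigma^2/(1-r)\ge98$, Lemma 5(C) gives $f_k^2\ge30$. Finally, $|q|_n\to1$ in probability. (Q.E.D.)

## 6. Beyond the Threshold

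We need an estimate for a single linear system.

**Lemma 8.** Let $B=I-A$, where $A$ is $m\times m$ with independent $N(0,s)$ entries. Let $h\sim N(0,I)$ be independent of $A$. If $2+1/s\le m\le\sigma^2/s$, then for every $R>0$

$$\Pr(\|B^{-1}h\|\le R)\le Cm^2R\,\exp\Big\{-\frac{m-2-1/s}{2(1+sR^2)}\Big\}.$$

*Proof:* Let $\phi$ be the standard Gaussian density on $R^m$. The density of $B^{-1}h$ at $z$ is $\mathbb E[\,|\det B|\,\phi(Bz)]$. It depends only on $t=\|z\|$, so we take $z=t\mathbf e_1$.

Write $B=[w,B']$, where the first column $w\sim N(\mathbf e_1,sI)$ is independent of $B'$. Then $|\det B|\le\|w\|\det(B'^TB')^{1/2}$. Weighting the distribution of $w$ by $\phi(tw)$ gives a Gaussian distribution with smaller mean and smaller variance. Hence

$$\mathbb E[\|w\|\phi(tw)]\le C\,\mathbb E[\phi(tw)]=C\{2\pi(1+st^2)\}^{-m/2}\exp\Big\{-\frac{t^2}{2(1+st^2)}\Big\}.$$

By the Cauchy–Binet formula, $\det(B'^TB')$ is a sum of $m$ terms of the form $\det(H+A')^2$. Here $H$ is a fixed matrix of order $m-1$ with $\|H\|\le1$, and $A'$ has independent $N(0,s)$ entries. By orthogonal invariance we may take $H$ diagonal. The principal minors of $A'$ are uncorrelated, and one of order $j$ has second moment $j!\,s^j$. Consequently

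$$\mathbb E\det(B'^TB')\le m\sum_j\binom{m-1}jj!\,s^j\le m\cdot m!\,s^me^{1/s}.$$

Put $u=st^2/(1+st^2)$. Multiply these bounds by the area $2\pi^{m/2}t^{m-1}/\Gamma(m/2)$ of the sphere of radius $t$, and use Stirling's formula. We find that the density of $\|B^{-1}h\|$ at $t$ is at most

$$Cm^2\,t^{-1}u^{m/2}e^{(1-u)/(2s)} .$$

Now $u/t\le C$ and $u^{m/2-1}\le e^{-(m/2-1)(1-u)}$. Also $1-u\ge1/(1+sR^2)$ for $t\le R$. Integration over $0<t\le R$ completes the proof. (Q.E.D.)

**Theorem 4.** Let $\sigma>\sqrt2$ and $0<\delta<1/2$. W.h.p., $F$ has no zero $y$ with $\|y\|\le n^{1/2-\delta}\|q\|$.

*Proof:* W.h.p. $\|q\|\le2\sqrt n$. Put $R=2n^{1-\delta}$. By Lemma 1(A), it suffices to show that $\Pr(\|z_S\|\le R)\to0$ when $S$ is a uniformly random subset, independent of $(G,b)$.

Since $\sigma^2>2$, w.h.p. the size $m$ of $S$ satisfies $m-2-n/\sigma^2\ge cn$. The restriction of $z_S$ to $S$ solves the system $(I-\sigma G_{SS})z=b_S$. Lemma 8 with $s=\sigma^2/n$ bounds the probability by $Cn^3\exp(-cn^{2\delta})$, which tends to zero. (Q.E.D.)

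## 7. Concluding Remark

The iteration counts above refer to exact solution of the Newton equations. The proof of Lemma 4 shows that less is needed. For $\sigma\le1.08$, the truncated sequence $\{\hat y^k\}$ w.h.p. visits the same orthants as Algorithm EN. So the orthant of the solution is found with $O(\log n\,(\log\log n)^2)$ matrix-vector products, and one linear system then gives the solution exactly.

Several questions are not settled here. We do not know the behavior of Algorithm EN for $1.08<\sigma<1.4$; the two endpoints come from simple estimates of (5.1) and are not claimed to be sharp. Theorem 4 does not exclude zeros of large norm, and by Lemma 1 the expected number of zeros is 1 for every $\sigma$. Finally, the proofs use the independence of the Gaussian entries of $G$ and the fact that $q$ is a centered Gaussian vector. They do not cover symmetric matrices or a constant vector $q$.

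## References

[1] Adler, I. and Megiddo, N.: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *Journal of the ACM*, Vol. 32 (1985), 871-895.

[2] Bayati, M. and Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, Vol. 57 (2011), 764-785.

[3] Ben Gharbia, I. and Gilbert, J. C.: Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, Vol. 134 (2012), 349-364.

[4] Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, Vol. 325 (2014), 333-366.

[4a] Bunin, G.: Ecological communities with Lotka–Volterra dynamics. *Physical Review E*, Vol. 95 (2017), 042414.

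[5] Clenet, M., Massol, F. and Najim, J.: Equilibrium and surviving species in a large Lotka–Volterra system of differential equations. *Journal of Mathematical Biology*, Vol. 87 (2023).

[6] Hintermüller, M., Ito, K. and Kunisch, K.: The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, Vol. 13 (2002), 865-888.

[7] Júdice, J. J. and Pires, F. M.: A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems. *Computers and Operations Research*, Vol. 21 (1994), 587-596.

[8] Kadmon, J. and Sompolinsky, H.: Transition to chaos in random neuronal networks. *Physical Review X*, Vol. 5 (2015), 041030.

[9] Kojima, M., Mizuno, S. and Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, Vol. 44 (1989), 1-26.

[10] Kojima, M. and Shindo, S.: Extension of Newton and quasi-Newton methods to systems of PC¹ equations. *Journal of the Operations Research Society of Japan*, Vol. 29, No. 4 (1986), 352-374.

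[11] Mangasarian, O. L.: A generalized Newton method for absolute value equations. *Optimization Letters*, Vol. 3 (2009), 101-108.

[12] Megiddo, N.: On the expected number of linear complementarity cones intersected by random and semi-random rays. *Mathematical Programming*, Vol. 35 (1986), 225-235.

[13] Murty, K. G.: Computational complexity of complementary pivot methods. *Mathematical Programming Study*, Vol. 7 (1978), 61-73.

[14] Pang, J. S.: Newton's method for B-differentiable equations. *Mathematics of Operations Research*, Vol. 15 (1990), 311-341.

[15] Qi, L. and Sun, J.: A nonsmooth version of Newton's method. *Mathematical Programming*, Vol. 58 (1993), 353-367.

[16] Rider, B. and Sinclair, C. D.: Extremal laws for the real Ginibre ensemble. *Annals of Applied Probability*, Vol. 24 (2014), 1621-1651.

[17] Smale, S.: On the average number of steps of the simplex method of linear programming. *Mathematical Programming*, Vol. 27 (1983), 241-262.

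[18] Todd, M. J.: Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, Vol. 35 (1986), 173-192.

[19] Ulbrich, M.: Semismooth Newton methods for operator equations in function spaces. *SIAM Journal on Optimization*, Vol. 13 (2002), 805-841.

[20] Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619 (2025).
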